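# The Limits of Fixed Hyperparameters in High Privacy Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Compagnoni et al. (2026) showed that when hyperparameters are frozen and the privacy budget $\varepsilon$ shrinks, the loss floor of DP-SGD grows like $1/\varepsilon^2$ and that of DP-SignSGD like $1/\varepsilon$. They also showed that on smooth losses one learning rate for DP-SignSGD serves every $\varepsilon$. We determine how far a different optimizer can improve these results, in a diffusion limit that we derive from the discrete algorithm.

For coordinatewise updates without memory, the best floor is $1/\sqrt{\varepsilon}$ up to a logarithm, and an integral test decides exactly which floors are attainable. A smaller exponent wastes privacy budget. We find the exact trade-off curve, on which both DP-SGD and DP-SignSGD lie, and quantify how much memory helps. Among coordinatewise memoryless updates, the sign is the unique best one for transferring a learning rate across all budgets on smooth losses.

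This transfer does not extend to strongly convex losses. If budgets vary by a factor $R$, every optimizer in our model that transfers on smooth losses loses a factor $\Omega(\log R)$ in last-iterate loss on an isotropic quadratic, under every schedule. This includes DP-Adam, and the constant in the bound is sharp.

## 1 Introduction

A model trained with differential privacy (DP) is seldom trained at only one budget. The value of $\varepsilon$ is explored during development and may be tightened later. Each change alters the noise in the gradients, and repeating the hyperparameter search costs both computation and privacy (Papernot and Steinke, 2022). It is therefore useful to know how well an optimizer can do when $\varepsilon$ changes and its hyperparameters do not.

Compagnoni et al. (2026) studied this question for two optimizers, using stochastic differential equations (SDEs). Their **Protocol A** freezes all hyperparameters. The loss then settles at a floor of order $1/\varepsilon^2$ for DP-SGD and $1/\varepsilon$ for DP-SignSGD. Their **Protocol B** re-tunes for each $\varepsilon$. On smooth losses the two methods then have the same rate, but only DP-SignSGD has an optimal learning rate that is independent of $\varepsilon$.

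These results compare two points in a large design space. They leave open whether $1/\varepsilon$ is the best floor, whether the sign is the best way to make a learning rate transfer, and whether any optimizer transfers on all problems. We answer these questions with matching constructions and lower bounds.

**Contributions.**

1. **Protocol A:** We characterize the floors attainable by an update that reads $m$ entries of the private gradients. The critical rate is $(1/\varepsilon)^{1-m/2}$. For $m=1$, an explicit update achieves $O(\varepsilon^{-1/2}\log(1/\varepsilon))$, and none achieves $O(\varepsilon^{-1/2}\log^{1/2}(1/\varepsilon))$ (Theorem 4.1).
2. **Protocol A:** For memoryless updates, we find the exact trade-off between the floor exponent and the share of the privacy budget put to use. In particular, $1/\varepsilon$ is optimal among coordinatewise memoryless updates that are as efficient as DP-SignSGD (Theorem 4.2).
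3. **Protocol A:** We bound the same trade-off for every finite memory. The bound is asymptotically sharp as the memory grows (Theorem 4.3).
4. **Protocol B:** Suppose one learning rate must serve budgets that vary by a factor $R$. On smooth losses, the best coordinatewise memoryless update loses a factor $\sqrt{\pi/2}\,\big(1-(2\pi^2+o(1))/\log_2^2R\big)$ against re-tuned DP-SGD. Over all budgets, the sign is the unique optimum (Theorem 4.4).
5. **Protocol B:** No optimizer in our model transfers on both smooth and strongly convex losses. The factors $\rho_{\rm sm}$ and $\rho_{\rm sc}$ that it loses on the two classes satisfy $\rho_{\rm sm}\,e^{2\rho_{\rm sc}}\ge\sqrt R/2$, and the exponent of $R$ is sharp (Theorem 4.5).

In summary, the exponent of DP-SignSGD can be halved, but only by giving up efficiency. Its transfer property is optimal in its class on smooth losses. On strongly convex quadratics the ranking reverses, and DP-SGD is the method that transfers.

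## 2 Related Work

**SDE approximations.** Li et al. (2017) developed weak SDE approximations of stochastic optimizers, and Malladi et al. (2022) treated RMSProp and Adam when noise dominates. Compagnoni et al. (2026) brought these tools to private optimization, and theirs is the closest work to ours. We use a limit in which $\varepsilon$ is fixed and the number of steps grows. It follows from a standard change of measure in the style of Le Cam's third lemma.

**Nonlinear updates and adaptive DP optimizers.** It is classical that a gradient nonlinearity acts through its mean slope and its variance (Polyak and Tsypkin, 1980). Under Gaussian noise the identity is the most efficient choice, and the sign has efficiency $2/\pi$. We claim none of these facts as new. Nonlinearities that decay at infinity come from robust statistics (Hampel, 1974), and powers between the sign and the identity appear in the Powerball method (Yuan et al., 2019). Mohapatra et al. (2022) and Tang et al. (2024) observed that privacy noise makes DP-Adam behave like rescaled DP-SGD with momentum.

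**Hyperparameter transfer.** Wang et al. (2026) transfer private hyperparameters across model widths, and Dang et al. (2026) study scaling rules across batch sizes. Carmon and Hinder (2024) and Attia and Koren (2024) bound the cost of not knowing problem parameters. The preprint *Regret-Minimax Clipping under Unknown Gradient Noise* (2027) studies one-step regret and notes that a bounded, odd, scale-free response to one observation must be a multiple of the sign. We do not assume scale invariance. For quadratics with a spread of curvatures, Ge et al. (2019) and Pan et al. (2022) give schedules with logarithmic overhead, and prove lower bounds for particular families of schedules. The schedule in Theorem 4.5 is a variant of their geometric decay. Our lower bound covers every schedule and needs only one curvature.

Our proofs borrow the martingale decomposition of Gordin (1969), the higher-order scores of Bhattacharyya (1946), the cosine-squared prior of Levit (1980) and Bickel (1981), and the method of Blyth (1951). To our knowledge, the optimal floors, the trade-off curve and the transfer bounds are new.

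## 3 Preliminaries

**General setup.** Let $f=\frac1n\sum_i f_i$ on $\mathbb R^d$, where each $f_i$ is twice continuously differentiable with bounded Hessian. We normalize $\inf f=0$ and write $\Delta=f(x_0)$. The loss is $L$-smooth if $\|\nabla^2f\|\le L$, and $\mu$-PL if $\|\nabla f\|^2\ge2\mu f$.

**Differential privacy.** At each of $T$ steps, $G_k$ is the average of $B$ independently and uniformly sampled per-example gradients at $x_k$, each clipped to norm at most $C$. We write $\bar G(x)$ for the average of all $n$ clipped gradients. The private gradient is
$$g_k=G_k+\frac{C\sigma_{\rm DP}}{B}Z_k,$$
where the $Z_k$ are independent standard Gaussian vectors. Like Compagnoni et al. (2026), we use the calibration of Abadi et al. (2016) with its absolute constant suppressed: $\sigma_{\rm DP}=\frac Bn\sqrt{T\log(1/\delta)}/\varepsilon$. Dividing by $\sqrt T$ gives
$$y_k:=\frac{g_k}{\sqrt T}=\frac{G_k}{\sqrt T}+sZ_k,\qquad s:=\frac{C\sqrt{\log(1/\delta)}}{n\varepsilon}.\tag{1}$$
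The *noise level* $s$ is proportional to $1/\varepsilon$, so high privacy means large $s$.

**Optimizers.** We allow the update to be any function of the private gradients seen so far, provided that it obeys a central limit theorem.

**Definition 3.1.** An *optimizer* is a sequence of measurable maps $U_k$ that depend on neither $\varepsilon$ nor $T$. Given a continuously differentiable schedule $\eta:[0,1]\to(0,\infty)$, its iterates are
$$x_{k+1}=x_k-\frac{\eta(k/T)}{\sqrt T}\,U_k(y_0,\dots,y_k).\tag{2}$$
It is *regular* if, for each $s>0$ and pure-noise input $y_k=sZ_k$, the process $t\mapsto T^{-1/2}\sum_{k<\lfloor tT\rfloor}(U_k,Z_k)$ converges in law to a Brownian motion with covariance
$$\begin{pmatrix}v(s)I_d&s\,a(s)I_d\\ s\,a(s)I_d&I_d\end{pmatrix},$$
where $a$ is continuous. We call $a$ the *speed*.

We assume $a>0$ at the noise levels under discussion, since otherwise the optimizer does not descend.

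**Definition 3.2.** Split the coordinates into blocks of size $b$. A *$(w,b)$-rule* applies a measurable map $\phi:(\mathbb R^b)^w\to\mathbb R^b$ to the last $w$ values of $y_k$ in each block, and makes no move in the first $w-1$ steps. We require that:

- $\phi$ is square-integrable under $\mathcal N(0,s^2I)$ for every $s>0$;
- $\phi$ is equivariant under a group of orthogonal $b\times b$ matrices that contains $-I$ and commutes only with scalar matrices, such as the signed permutations.

For $b=1$, the second condition says only that $\phi$ is odd. A rule reads $m=wb$ numbers. It is *memoryless* if $w=1$ and *coordinatewise* if $b=1$. DP-SGD and DP-SignSGD are the $(1,1)$-rules $\phi(y)=y$ and $\phi(y)=\operatorname{sign}y$.

**SDE approximation.**

**Proposition 3.3.** Every $(w,b)$-rule is regular. So is DP-Adam with $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and any stabilizer $\epsilon_A\ge0$. For every regular optimizer, $(x_{\lfloor tT\rfloor})_{t\le1}$ converges in law as $T\to\infty$ to the solution of
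$$dX_t=-\eta(t)\,a(s)\,\bar G(X_t)\,dt+\eta(t)\sqrt{v(s)}\,dW_t.\tag{3}$$

Clipping changes the field $\bar G$ but not the functions $a$ and $v$. To measure utility we take $\bar G=\nabla f$, which is Phase 2 of Compagnoni et al. (2026). This is exact when every $f_i$ is $C$-Lipschitz. For identical quadratic losses it is the further limit $C,n\to\infty$ with $s$ fixed.

If $f$ is $L$-smooth and $\mu$-PL and $\eta\equiv1$, Itô's formula gives
$$\mathbb Ef(X_t)\le e^{-2\mu at}\Delta+(1-e^{-2\mu at})\frac{Ld}{2\mu}\,\theta,\qquad\theta(s):=\frac{v(s)}{2a(s)}.\tag{4}$$
Equality holds for isotropic quadratics with $\mu=L$. We call $\theta$ the *floor*. It carries all the dependence on $\varepsilon$ in the privacy-utility terms of Compagnoni et al. (2026, Theorems 4.1 and 4.3). It also determines the stationary law, which is proportional to $e^{-f/\theta}$ whenever that function is integrable.

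The *efficiency* is $\mathcal E(s):=s^2a(s)^2/v(s)$. It is at most $1$ because covariance matrices are positive semidefinite, and
$$\theta=\frac{a\,s^2}{2\mathcal E}=\frac{s\sqrt v}{2\sqrt{\mathcal E}}.\tag{5}$$
By (3), an optimizer at budget $\varepsilon$ follows the same SDE as DP-SGD with schedule $a\eta$ at the smaller budget $\varepsilon\sqrt{\mathcal E}$. Thus $\sqrt{\mathcal E}$ is the share of the budget that it puts to use.

An optimizer has *degree $p$* if $U_k(cy)=c^pU_k(y)$ for all $c>0$. In that case $a\propto s^{p-1}$, $v\propto s^{2p}$, $\theta\propto s^{1+p}$, and $\mathcal E$ is constant. DP-SGD has $p=1$ and $\mathcal E=1$. DP-SignSGD has $p=0$ and $\mathcal E=2/\pi$. DP-Adam with $\epsilon_A=0$ also has $p=0$.

## 4 Theoretical Results

Section 4.1 determines the best floor under Protocol A and its cost in efficiency. Section 4.2 compares one fixed choice of hyperparameters with the re-tuned benchmark of Protocol B. The proofs are in the appendix.

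**Notation.** Logarithms are natural unless a base is shown. Constants hidden by $O$, $\lesssim$ and $\asymp$ never depend on $s$.

### 4.1 Protocol A: Fixed Hyperparameters

#### 4.1.1 The best coordinatewise floor is nearly $1/\sqrt\varepsilon$

**Theorem 4.1.** Let $m=wb$. Let $F:[1,\infty)\to(0,\infty)$ be continuous, with $F(r)\lesssim F(s)$ whenever $s\le r\le2s$. There is a $(w,b)$-rule with $\theta(s)=O(F(s))$ as $s\to\infty$ if and only if
$$\int_1^\infty\frac{s^{1-m}}{F(s)^2}\,ds<\infty.$$

In particular, the floor $s^{1-m/2}\log^cs$ is attainable exactly when $c>1/2$. For $m=1$, the rule
$$\phi(y)=\frac{y}{(1+|y|)^{3/2}\log(e+|y|)}\tag{6}$$
has floor $O(\varepsilon^{-1/2}\log(1/\varepsilon))$.

**Takeaway.** The sign improves on the identity by capping large inputs, and (6) improves further by shrinking them. This cannot continue indefinitely. With probability of order $s^{-m}$, all $m$ inputs look as if the noise were small, and the rule then takes a step of ordinary size.

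For $m\ge3$, the floor can even tend to zero as privacy tightens. By (5), such a rule is also very slow. The floor exponent alone therefore does not measure utility, and we next take efficiency into account.

#### 4.1.2 At the efficiency of DP-SignSGD, $1/\varepsilon$ is optimal

For $1-b/2<\alpha\le2$, the power rule $\phi(y)=\|y\|^{\alpha-2}y$ on $\mathbb R^b$ has $\theta\propto s^\alpha$ and efficiency
$$\mathcal E_b(\alpha)=\frac{(\mathbb E\|Z\|^\alpha)^2}{b\,\mathbb E\|Z\|^{2\alpha-2}}=\frac{\Gamma\big(\frac{b+\alpha}2\big)^2}{\Gamma\big(\frac b2+1\big)\,\Gamma\big(\frac b2+\alpha-1\big)}.\tag{7}$$
Since $\Gamma'/\Gamma$ is increasing, $\mathcal E_b$ increases from $0$ to $1$ on this interval. No memoryless rule does better, even on a bounded range of budgets.

**Theorem 4.2.** Let $1-b/2<\alpha<2$. There is a constant $c>0$, depending only on $b$ and $\alpha$, such that every $(1,b)$-rule with $\mathcal E(s)\ge\mathcal E_b(\alpha)$ on an interval $[s_0,s_1]$ satisfies
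$$\theta(s_1)\ge c\,(s_1/s_0)^\alpha\,\theta(s_0).$$
Consequently, $\theta(s)=O(s^\alpha)$ implies $\liminf_{s\to\infty}\mathcal E(s)\le\mathcal E_b(\alpha)$.

For coordinatewise rules, the optimal curve passes through the following points.

| Floor exponent $\alpha$ | $2$ (DP-SGD) | $3/2$ | $1$ (DP-SignSGD) | $3/4$ | $\downarrow1/2$ |
|---|---|---|---|---|---|
| Best efficiency | $1$ | $\approx0.93$ | $2/\pi$ | $\approx0.37$ | $\downarrow0$ |

**Takeaway.** Both optimizers of Compagnoni et al. (2026) lie on the optimal curve. Any coordinatewise memoryless rule with floor $o(1/\varepsilon)$ is less efficient than DP-SignSGD at arbitrarily small budgets.

#### 4.1.3 How much memory helps

**Theorem 4.3.** Let $J=2(2w-1)b+4$. Every $(w,b)$-rule satisfies
$$\frac1{\mathcal E(s)}\ge1+\frac1J\left(\frac{s\,a'(s)}{a(s)}\right)^2.\tag{8}$$
Hence, if $\theta(s)=O(s^\alpha)$ with $\alpha<2$, then $\limsup_{s\to\infty}1/\mathcal E(s)\ge1+(2-\alpha)^2/J$.

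Conversely, for fixed $b$ and $\alpha<2$, and as $w\to\infty$, there are $(w,b)$-rules of degree $\alpha-1$ with
$$1/\mathcal E=1+(1+o(1))(2-\alpha)^2/J.$$

**Takeaway.** An optimizer lowers its floor by inferring the noise level and slowing down in response. Inequality (8) bounds the statistical cost of that inference. For long windows, the cost is inversely proportional to the number of entries read.

### 4.2 Protocol B: The Price of Not Re-Tuning

We now let the noise level range over $I=[s_0,Rs_0]$, so that $R=\varepsilon_{\max}/\varepsilon_{\min}$. The schedule may depend on $I$ and on the problem constants, but it must be the same for every $s\in I$.

#### 4.2.1 On smooth losses, the sign is the best rule of its kind

Draw a time $\tau\in[0,1]$ with density proportional to $\eta$. For every $L$-smooth loss,
$$\mathbb E\|\nabla f(X_\tau)\|^2\le\frac{\Delta+\frac12Ld\,v\int_0^1\eta^2}{a\int_0^1\eta}.\tag{9}$$
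For re-tuned DP-SGD the right side is $s\sqrt{2Ld\Delta}$, the rate in Compagnoni et al. (2026, Theorems 4.6 and 4.7). This rate is informative when $L\Delta\gg ds^2$. Lemma A.1 shows that in this limit a quadratic attains (9), for each fixed shape of schedule. So (9) is the actual worst-case value in that limit.

For a given $\int\eta$, a constant schedule minimizes (9) at every $s$. Write it as $\eta=c\sqrt{2\Delta/(Ld)}$ and divide by the re-tuned value. The *price of transfer on smooth losses* is then
$$\rho_{\rm sm}:=\inf_{c>0}\,\sup_{s\in I}\frac{1+c^2v(s)}{2c\,s\,a(s)}.\tag{10}$$

**Theorem 4.4.**

1. A regular optimizer of degree $p$ has $\rho_{\rm sm}=(R^{p/2}+R^{-p/2})/(2\sqrt{\mathcal E})$.
2. As $R\to\infty$,
$$\inf_{(1,1)\text{-rules}}\rho_{\rm sm}=\sqrt{\frac\pi2}\left(1-\frac{2\pi^2+o(1)}{(\log_2R)^2}\right).$$
3. If a $(1,1)$-rule $\phi$ and a constant $c$ make the ratio in (10) at most $\sqrt{\pi/2}$ for every $s>0$, then $c\phi=\operatorname{sign}$ almost everywhere.

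#### 4.2.2 No optimizer also transfers on strongly convex losses

Consider $f(x)=\frac\mu2\|x-x^*\|^2$. When $\Delta$ is large, the best final loss of a re-tuned regular optimizer is $ds^2/(2\mu)$ (Appendix B.5). We therefore define the *price of transfer on strongly convex quadratics* as
$$\rho_{\rm sc}:=\sup_{\Delta>0}\,\inf_\eta\,\sup_{s\in I}\frac{\mathbb Ef(X_1)}{ds^2/(2\mu)}.\tag{11}$$
The infimum is over all schedules. The chosen schedule may depend on $\mu$ and $\Delta$, and it need not resemble the one used for smooth losses.

**Theorem 4.5.** Consider any regular optimizer, and let $\Lambda=\max_Ia/\min_Ia$.

1. We have $\rho_{\rm sc}\ge\dfrac{\log\Lambda}{4\sup_I\mathcal E}$.
2. The two prices satisfy $\rho_{\rm sm}\,e^{2\rho_{\rm sc}}\ge\frac12\sqrt R$.
3. DP-SGD has $\rho_{\rm sc}=1$. An optimizer of degree $p<1$ has $\rho_{\rm sc}=(1+o(1))\dfrac{(1-p)\log R}{4\mathcal E}$ as $R\to\infty$.

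For degree $p\in[0,1)$, Theorems 4.4 and 4.5 give
$$\rho_{\rm sm}\,e^{2\rho_{\rm sc}}=R^{\,p/2+(1-p)/(2\mathcal E)+o(1)}.$$
Theorem 4.3 supplies rules of each such degree with $\mathcal E$ arbitrarily close to $1$. The exponent in part 2 is therefore sharp along the whole trade-off.

| Optimizer | $\rho_{\rm sm}$ | $\rho_{\rm sc}$ |
|---|---|---|
| DP-SGD | $\frac12(\sqrt R+1/\sqrt R)$ | $1$ |
| DP-SignSGD | $\sqrt{\pi/2}$ | $\sim\frac\pi8\log R$ |
| DP-Adam with $\epsilon_A=0$ | $1/\sqrt{\mathcal E}$ | $\sim\frac1{4\mathcal E}\log R$ |

**Takeaway.** Smooth losses call for a speed proportional to $\varepsilon$, whereas a strongly convex quadratic calls for a constant speed. A regular optimizer has only one speed function. A schedule can compensate for the mismatch only by dividing the run among all the relevant scales.

**Practical implication.** Whether a learning rate transfers depends on the loss as well as the optimizer. The evidence from worst-case smooth bounds should not be carried over to well-conditioned problems.

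## 5 Conclusion

Under Protocol A, the $1/\varepsilon$ floor of DP-SignSGD can be lowered to nearly $1/\sqrt\varepsilon$, and no further, by a coordinatewise memoryless update. Every reduction of the exponent has an exact cost in efficiency, which memory and larger blocks reduce.

Under Protocol B, the sign is the best update in that class for transfer across all budgets on smooth losses. Every regular optimizer with a bounded price on smooth losses pays a logarithmic price on strongly convex quadratics.

**Practitioner guidance.** Floors should be compared together with speeds, or equivalently with efficiencies. Since $\varepsilon$ is public, the prices above can be avoided without a new search if the problem class is known. For DP-SGD, scale the learning rate by $\varepsilon$ on general smooth losses, and leave the schedule unchanged on well-conditioned quadratics.

## References

- M. Abadi et al. (2016). Deep learning with differential privacy. *CCS*.
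- A. Attia and T. Koren (2024). How free is parameter-free stochastic optimization? arXiv:2402.03126.
- A. Bhattacharyya (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.
- P. J. Bickel (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9.
- P. Billingsley (1968). *Convergence of Probability Measures*. Wiley.
- C. R. Blyth (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.
- Y. Carmon and O. Hinder (2024). The price of adaptivity in stochastic convex optimization. arXiv:2402.10898.
- E. Monzio Compagnoni, A. Stanghellini, R. Islamov, A. Lucchi and A. Koloskova (2026). Adaptive methods are preferable in high privacy settings: An SDE perspective. arXiv:2603.03226.
- X. Dang, K. Wen and S. Malladi (2026). The best optimizer depends on batch size. arXiv:2610.08975.
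- R. Ge, S. Kakade, R. Kidambi and P. Netrapalli (2019). The step decay schedule. *NeurIPS*.
- M. I. Gordin (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10.
- F. R. Hampel (1974). The influence curve and its role in robust estimation. *JASA* 69.
- R. Jin and H. Dai (2025). Noisy SignSGD is more differentially private than you (might) think. *ICML*.
- T. G. Kurtz and P. Protter (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19.
- B. Ya. Levit (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25.
- Q. Li, C. Tai and W. E (2017). Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*.
- S. Malladi, K. Lyu, A. Panigrahi and S. Arora (2022). On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*.
- S. Mohapatra et al. (2022). The role of adaptive optimizers for honest private hyperparameter selection. *AAAI*.
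- R. Pan, H. Ye and T. Zhang (2022). Eigencurve: Optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. *ICLR*.
- N. Papernot and T. Steinke (2022). Hyperparameter tuning with Rényi differential privacy. *ICLR*.
- B. T. Polyak and Ya. Z. Tsypkin (1980). Optimal pseudogradient adaptation algorithms. *Autom. Remote Control* 41.
- *Regret-Minimax Clipping under Unknown Gradient Noise* (2027). arXiv:2612.49485.
- Q. Tang, F. Shpilevskiy and M. Lécuyer (2024). DP-AdamBC: Your DP-Adam is actually DP-SGD (unless you apply bias correction). *AAAI*.
- T. Wang, Z. Bu and L. Zhang (2026). Towards hyperparameter transfer for differentially private optimization. arXiv:2610.22976.
- Y. Yuan, M. Li, J. Liu and C. Tomlin (2019). On the Powerball method. *IEEE Control Syst. Lett.* 3.

# Appendix

## A Technical Results

We use two standard limit theorems.

**(F1)** (Billingsley, 1968, Theorem 21.1, in vector form.) Let $(Z_k)_{k\in\mathbb Z}$ be i.i.d., and let $\xi_k$ be a fixed, centered, square-integrable function of $(Z_k,Z_{k-1},\dots)$. Suppose there are functions $\xi_0^{(l)}$ of $(Z_0,\dots,Z_{-l})$ with $\sum_l\|\xi_0-\xi_0^{(l)}\|_{L^2}<\infty$. Then $T^{-1/2}\sum_{0\le k<\lfloor tT\rfloor}\xi_k$ converges in law to a Brownian motion with covariance $\sum_{k\in\mathbb Z}\mathbb E\,\xi_0\xi_k^\top$.

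**(F2)** (Kurtz and Protter, 1991, Theorem 2.2.) Let $N^T$ be martingales with $\sup_T\mathbb E[N^T]_1<\infty$, and let $H^T$ be adapted càdlàg processes. If $(H^T,N^T)\Rightarrow(H,N)$ in the Skorokhod topology, then $\int H^T_-\,dN^T\Rightarrow\int H_-\,dN$ jointly with them.

### A.1 Proof of Proposition 3.3

**Rules are regular.** On pure noise, the updates of a rule are centered, because $\phi$ is odd. They depend on finitely many $Z_k$, so (F1) applies. Different blocks are independent. Within a block, the limiting covariance matrices commute with the symmetry group and are therefore scalar.

Let $Z=(Z_1,\dots,Z_w)$ be standard Gaussian in $(\mathbb R^b)^w$. Write $\bar Z=\sum_jZ_j$ and $\phi_k=\phi(sZ_{k-w+1},\dots,sZ_k)$. Then
$$A(s):=s\,a(s)=\frac1b\,\mathbb E\langle\phi(sZ),\bar Z\rangle,\qquad v(s)=\lim_{T\to\infty}\frac1{bT}\,\mathbb E\Big\|\sum_{k=1}^T\phi_k\Big\|^2.\tag{12}$$
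Square-integrability at every scale allows differentiation of the Gaussian density under the integral, so $a$ is smooth.

**DP-Adam is regular.** On pure noise its coordinates are independent and identically distributed, so consider one of them. Define
$$M_k=(1-\beta_1)\sum_{j\ge0}\beta_1^j\,sZ_{k-j},\qquad V_k=(1-\beta_2)\sum_{j\ge0}\beta_2^j\,s^2Z_{k-j}^2,\qquad\xi_k=\frac{M_k}{\sqrt{V_k}+\epsilon_A}.$$
Let a superscript $(l)$ denote truncation of both sums to $j\le l$. Then
$$|\xi_0-\xi_0^{(l)}|\le|M_0-M_0^{(l)}|\,(V_0^{(l)})^{-1/2}+|M_0^{(l)}|\,(V_0-V_0^{(l)})\,(V_0^{(l)})^{-3/2}.$$
For $l\ge20$, the variable $V_0^{(l)}$ dominates a fixed multiple of a $\chi^2_{20}$ variable. Its negative moments of each order below $10$ are thus bounded uniformly in $l$. By Hölder's inequality, the right side decays geometrically in $L^2$, and (F1) applies.

The actual update $U_k$ is $\xi_k^{(k)}$ with $M_k^{(k)}$ and $V_k^{(k)}$ multiplied by the bias corrections, which tend to $1$ geometrically. Hence $\sum_k|U_k-\xi_k|<\infty$ almost surely, and the limit is the same. By sign symmetry,
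$$a(s)=(1-\beta_1)\sum_{j\ge0}\beta_1^j\,\mathbb E\frac{Z_{-j}^2}{\sqrt{V_0}+\epsilon_A},$$
which is positive and continuous in $s$.

**Batch noise disappears.** Given $y_0,\dots,y_{k-1}$, the law of $y_k$ is a Gaussian mixture. Its $\chi^2$-divergence from $\mathcal N(T^{-1/2}\bar G(x_k),s^2I)$ equals
$$\mathbb E\exp\big(\langle\zeta,\zeta'\rangle/(s^2T)\big)-1,$$
where $\zeta,\zeta'$ are independent copies of $G_k-\bar G(x_k)$. They are centered and bounded by $2C$, so this quantity is $O(T^{-2})$. By the chain rule, the Kullback–Leibler divergence over the whole run is $O(1/T)$. Pinsker's inequality lets us assume $G_k=\bar G(x_k)$.

**Change of measure.** Under the pure-noise law, set $Z_k=y_k/s$. The true law of $(y_k)$ has the following density with respect to it:
$$D_T=\exp\Big(\frac1{s\sqrt T}\sum_k\langle\bar G(x_k),Z_k\rangle-\frac1{2s^2T}\sum_k\|\bar G(x_k)\|^2\Big).$$
Let $(M,N)$ be the Brownian limit in Definition 3.1. Under the pure-noise law, summation by parts shows that the iterates converge jointly to $X=x_0-\int\eta\,dM$. The field $\bar G$ is bounded and Lipschitz, so (F2) gives the joint convergence
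$$D_T\Rightarrow D=\exp\Big(\frac1s\int_0^1\langle\bar G(X),dN\rangle-\frac1{2s^2}\int_0^1\|\bar G(X)\|^2dt\Big).$$
Since $\mathbb ED_T^2\le e^{C^2/s^2}$, the densities are uniformly integrable. The true law of the iterates therefore converges to the law of $X$ reweighted by $D$. By Girsanov's theorem, $M_t-a\int_0^t\bar G(X_r)\,dr$ is $\sqrt v$ times a standard Brownian motion under the reweighted law. This is (3). ∎

### A.2 The smooth bound is attained

**Lemma A.1.** Inequality (9) holds for every $L$-smooth loss. Moreover, fix $d,\Delta,s$ and a schedule $h$, and take $\eta=\sqrt{2\Delta/(Ld)}\,h$ and $f(x)=\frac L2\|x-x^*\|^2$ with $f(x_0)=\Delta$. Then the ratio of the two sides of (9) tends to $1$ as $L\to\infty$.

*Proof.* Itô's formula gives
$$a\int_0^1\eta\,\mathbb E\|\nabla f(X_t)\|^2dt=\Delta-\mathbb Ef(X_1)+\frac v2\int_0^1\eta^2\,\mathbb E\operatorname{tr}\nabla^2f(X_t)\,dt,$$
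which implies (9). For the quadratic, the right side equals $\Delta(1+v\int h^2)-\mathbb Ef(X_1)$. With $\kappa=2a\sqrt{2L\Delta/d}$, solving the linear SDE gives
$$\mathbb Ef(X_1)=\Delta e^{-\kappa\int_0^1h}+\Delta v\int_0^1h(t)^2e^{-\kappa\int_t^1h}\,dt.$$
This tends to $0$ by dominated convergence. ∎

## B Proofs of the Main Results

We keep the notation of (12), including $A=sa$.

### B.1 Proof of Theorem 4.1

**Necessity.** Let $H(s)=\int_0^st^{m-1}A(t)^2\,dt$. We first show that
$$s^mv(s)\ge\frac bw\,H(s).\tag{13}$$

*Step 1: a martingale representative.* Fix $s$ and let $\mathcal F_k=\sigma(Z_j:j\le k)$. The variable
$$h_k=\sum_{j=1}^{w-1}\mathbb E[\phi_{k+j}\mid\mathcal F_k]$$
has the form $h(sZ_{k-w+2},\dots,sZ_k)$, with $h=0$ if $w=1$. Define
$$D(y_1,\dots,y_w)=\phi(y_1,\dots,y_w)+h(y_2,\dots,y_w)-h(y_1,\dots,y_{w-1}).$$
Then $D_k=\phi_k+h_k-h_{k-1}$ satisfies
$$\mathbb E[D_k\mid\mathcal F_{k-1}]=\mathbb E[\phi_{k+w-1}\mid\mathcal F_{k-1}]=0.$$
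The $h$ terms telescope in (12), so $bv(s)=\mathbb E\|D(sZ)\|^2$.

*Step 2: the same function at smaller scales.* For $t\le s$, the density of $tZ$ is at most $(s/t)^m$ times that of $sZ$. Hence $h$ and $D$ are square-integrable at scale $t$. By exchangeability of the $Z_j$, the two $h$ terms have the same expected inner product with $\bar Z$. Therefore $bA(t)=\mathbb E\langle D(tZ),\bar Z\rangle$. Since $\|\bar Z\|^2\le w\|Z\|^2$,
$$b^2A(t)^2\le w\,\mathbb E\big[\|Z\|^2\|D(tZ)\|^2\big].$$

*Step 3: integration over scales.* For $y\ne0$,
$$e^{-\|y\|^2/(2s^2)}=\int_0^s\|y\|^2t^{-3}e^{-\|y\|^2/(2t^2)}\,dt.$$
Multiply by $(2\pi)^{-m/2}\|D(y)\|^2$ and integrate over $y$. Tonelli's theorem gives
$$s^m\,\mathbb E\|D(sZ)\|^2=\int_0^st^{m-1}\,\mathbb E\big[\|Z\|^2\|D(tZ)\|^2\big]\,dt\ge\frac{b^2}wH(s).$$
This proves (13).

Now $\theta=sv/(2A)$, so
$$\frac{s^{1-m}}{\theta(s)^2}=\frac{4s^{m-1}A(s)^2}{(s^mv(s))^2}\le\frac{4w^2}{b^2}\cdot\frac{H'(s)}{H(s)^2}.$$
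Choose $s_0$ with $H(s_0)>0$. The integral of the right side over $[s_0,\infty)$ is at most $4w^2/(b^2H(s_0))$. If $\theta=O(F)$, the integral in the theorem is therefore finite.

**Sufficiency.** Take
$$\phi(y)=\frac{y_w}{\|y\|^mF(\|y\|)}\,\mathbf 1\{\|y\|\ge1\}.$$
In polar coordinates,
$$\int\|\phi(y)\|^2\,dy\lesssim\int_1^\infty r^{1-m}F(r)^{-2}\,dr<\infty.$$
The map is odd in its newest argument $y_w$, so the $\phi_k$ are martingale differences. The density of $sZ$ is at most $s^{-m}$, and hence $bv(s)=\mathbb E\|\phi(sZ)\|^2\lesssim s^{-m}$.

The same oddness gives $bA(s)=\mathbb E\langle\phi(sZ),Z_w\rangle$, whose integrand is nonnegative. Restricting it to $1\le\|Z\|\le2$ gives $A(s)\gtrsim s^{1-m}/F(s)$ for $s\ge1$. Thus $\theta=sv/(2A)\lesssim F(s)$.

The rule (6) is handled in the same way. It is square-integrable on $\mathbb R$, so $v\lesssim1/s$, while $A\gtrsim1/(\sqrt s\log s)$ for large $s$. ∎

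### B.2 Proof of Theorem 4.2

We construct a functional of the rule that is monotone in $s$. Hidden constants depend only on $b$ and $\alpha$.

Let $p=\alpha-1\in(-b/2,1)$. Let $r=\|Z\|$, with density $\chi(r)\propto r^{b-1}e^{-r^2/2}$, and set
$$c_p=\frac{\mathbb Er^{1+p}}{\mathbb Er^{2p}},\qquad\kappa=\frac{\mathbb Er^{1+p}}{\sqrt{\mathbb Er^{2p}}}=\sqrt{b\,\mathcal E_b(\alpha)}.$$
Let $\varphi(t)$ be the average of $\|\phi\|$ over the sphere of radius $t$, and let $N(s)=\sqrt{bv(s)}$. By Jensen's inequality, $\mathbb E\varphi(sr)^2\le N(s)^2$.

*Step 1: a linear consequence of efficiency.* For $s\in[s_0,s_1]$,
$$\mathbb E[r\varphi(sr)]\ge bA(s)=\sqrt{b\,\mathcal E(s)}\,N(s)\ge\kappa N(s).\tag{14}$$
Cauchy–Schwarz gives $c_p\,\mathbb E[r^p\varphi(sr)]\le\kappa N(s)$. Hence
$$\mathbb E\big[(r-c_pr^p)\varphi(sr)\big]\ge0.\tag{15}$$

*Step 2: the functional.* Define
$$K(r)=\int_r^\infty(t^{1+p}-c_pt^{2p})\chi(t)\,dt,\qquad k(r)=\frac{K(r)}{r^{1+p}\chi(r)}.$$
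The integrand in $K$ has total integral zero and changes sign once, from negative to positive. Thus $k$ is positive and continuous on $(0,\infty)$.

As $r\to0$, we have $K(r)\asymp r^{2p+b}$ and $k(r)\asymp r^p$. As $r\to\infty$, we have $K(r)\asymp r^p\chi(r)$ and $k(r)\asymp1/r$. In particular, $\mathbb Ek(r)^2<\infty$. Set
$$M(s)=\int_0^\infty K(y/s)\,y^{-1-p}\varphi(y)\,dy=s^{-p}\,\mathbb E[k(r)\varphi(sr)].$$

*Step 3: monotonicity.* Write $K(y/s_1)-K(y/s_0)$ as the integral of its derivative in $s$, and substitute $y=sr$. By (15),
$$M(s_1)-M(s_0)=\int_{s_0}^{s_1}s^{-1-p}\,\mathbb E\big[(r-c_pr^p)\varphi(sr)\big]\,ds\ge0.$$
Fubini's theorem applies because $\mathbb E[(r+c_pr^p)\varphi(sr)]\lesssim N(s)$, and $N$ is locally bounded since $s^bN(s)^2$ is nondecreasing.

*Step 4: comparison with the floor.* Cauchy–Schwarz gives $M(s)\lesssim s^{-p}N(s)$. For the reverse inequality, choose $r_0$ with $\mathbb E[r^2;r>r_0]\le\kappa^2/4$. By (14) and Cauchy–Schwarz,
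$$\mathbb E[r\varphi(sr);r\le r_0]\ge\kappa N(s)/2.$$
Because $p<1$, we have $k(r)\gtrsim r$ on $(0,r_0]$. Hence $M(s)\asymp s^{-p}N(s)$ on $[s_0,s_1]$.

On this interval $\mathcal E\asymp1$, so (5) gives $\theta(s)\asymp sN(s)\asymp s^\alpha M(s)$. Step 3 now proves the first claim.

Finally, suppose $\liminf\mathcal E>\mathcal E_b(\alpha)$. By continuity of $\mathcal E_b$, the first claim then applies at all large noise levels with some $\alpha'\in(\alpha,2)$. This rules out $\theta=O(s^\alpha)$. ∎

### B.3 Proof of Theorem 4.3

A superscript $1$ denotes the first coordinate of a block. We use the following elementary fact: reweighting a $\chi^2_\nu$ variable by one of its $\nu$ squared Gaussian summands turns it into a $\chi^2_{\nu+2}$ variable.

**Lower bound.** Differentiating the Gaussian density in (12) gives
$$s\,a=\mathbb E[\phi^1(sZ)\bar Z^1],\qquad s^2a'=\mathbb E\big[\phi^1(sZ)\bar Z^1(\|Z\|^2-m-2)\big].$$
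Let $\nu=(2w-1)b$ and
$$Q_k=Z_k^1\Big(\sum_{|j-k|<w}\|Z_j\|^2-\nu-2\Big).$$
Each $Q_k$ is odd in $Z_k^1$ and even in every other Gaussian coordinate. It is therefore orthogonal to $Q_j$ and $Z_j^1$ for $j\ne k$. By the fact above, $\mathbb E[Q_kZ_k^1]=0$ and $\mathbb EQ_k^2=2(\nu+2)=J$.

If $k$ lies outside the window of $\phi_l$, then $\mathbb E[\phi_l^1Q_k]=0$ by oddness. If $k$ lies inside it, the whole window is contained in $\{j:|j-k|<w\}$, and we can integrate out the other $\nu-m$ coordinates. Summing over $k$ gives
$$\sum_k\mathbb E[\phi_l^1Z_k^1]=s\,a,\qquad\sum_k\mathbb E[\phi_l^1Q_k]=s^2a'.$$
Apply Bessel's inequality with the orthogonal pair $\sum_{k=2-w}^TZ_k^1$ and $\sum_{k=2-w}^TQ_k$:
$$\mathbb E\Big(\sum_{l=1}^T\phi_l^1\Big)^2\ge\frac{T^2}{T+w-1}\Big(s^2a^2+\frac{s^4a'^2}J\Big).$$
Dividing by $T$ and letting $T\to\infty$ proves (8).

If $\theta=O(s^\alpha)$, then (5) gives $a=O(s^{\alpha-2})$. Hence $\liminf_{s\to\infty}sa'/a\le\alpha-2$, and the stated consequence follows.

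**Construction.** Take
$$\phi(y)=\frac{y_1+y_w}2\left(\frac{\|y\|^2}m\right)^{\alpha/2-1}.$$
This map has degree $\alpha-1$ and is square-integrable for large $w$. It applies half of each gradient on arrival and the other half $w-1$ steps later. By homogeneity we may set $s=1$.

Let $S_k^-$ and $S_k^+$ be the squared norms of the windows that end and start at $k$, and let
$$\Xi_k=\tfrac12\big[(S_k^-/m)^{\alpha/2-1}+(S_k^+/m)^{\alpha/2-1}\big].$$
Up to boundary terms whose $L^2$ norm is bounded in $T$, we have $\sum_{l\le T}\phi_l^1=\sum_{k\le T}Z_k^1\Xi_k$. These summands are orthogonal by sign symmetry. Let $\tilde{\mathbb E}$ denote expectation reweighted by $(Z_0^1)^2$. Then $a=\tilde{\mathbb E}\,\Xi_0$ and $v=\tilde{\mathbb E}\,\Xi_0^2$, so
$$\frac1{\mathcal E}-1=\frac{\widetilde{\operatorname{Var}}(\Xi_0)}{(\tilde{\mathbb E}\,\Xi_0)^2}.$$

Under this law, $S_0^\pm$ are $\chi^2_{m+2}$ variables that share only a $\chi^2_{b+2}$ summand. Their sum has variance $4(m+b+4)$. For large $m$, the negative moments of $S_0^\pm/m$ of any fixed order are bounded. Taylor's theorem therefore gives
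$$\Xi_0=1+\frac{\alpha-2}{4m}\,(S_0^-+S_0^+-2m)+O_{L^2}(1/m).$$
Thus $1/\mathcal E-1=(1+o(1))(2-\alpha)^2/(4m)$. Since $J\sim4m$ as $w\to\infty$, the proof is complete. ∎

### B.4 Proof of Theorem 4.4

**Part 1.** The ratio in (10) equals $(z+1/z)/(2\sqrt{\mathcal E})$, where $z=c\sqrt{v(s)}\propto s^p$. Its maximum over $I$ is smallest when the two endpoint values of $z$ are $R^{\pm p/2}$.

**Setup for parts 2 and 3.** Absorb $c$ into $\phi$. Let $\ell=\log R$, and rescale the argument of $\phi$ so that $u=\log s$ ranges over $[-\ell/2,\ell/2]$. Put $\varphi(y)=\phi(e^y)$ and $c_1=\mathbb E|Z|=\sqrt{2/\pi}$.

Let $p_0$ be the density of $\log|Z|$, and let $p_1(x)=e^xp_0(x)/c_1$, which is also a density. Then
$$v=\int\varphi(u+x)^2p_0(x)\,dx,\qquad A=c_1\int\varphi(u+x)\,p_1(x)\,dx.$$
Define $K(x)=\int_{-\infty}^x(p_0-p_1)$, which is nonnegative because $p_1/p_0$ is increasing. With $r=e^x$, we have $p_0(x)=c_1re^{-r^2/2}$ and $K(x)\le\min\{c_1r,e^{-r^2/2}\}$. Hence $K\le2p_0$.

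The integral of $K$ is the difference between the means of $p_1$ and $p_0$. Writing $\psi=\Gamma'/\Gamma$,
$$\beta:=\int K=\tfrac12\big(\psi(1)-\psi(\tfrac12)\big)=\log2.$$

**Part 2, upper bound.** Fix $\omega\in(0,\pi)$. Choose a bounded function $h$ with two bounded derivatives such that $h(z)=2\beta\omega\tan(\omega z)$ for $|z|\le1/2$. Take $\varphi(y)=1+h(y/\ell)/\ell$, and extend $\phi$ to be odd.

Let $\bar x$ be the mean of $p_0$. Taylor expansion at $z=u/\ell$ gives, uniformly for $|z|\le1/2$,
$$\frac{1+v}2=1+\frac h\ell+\frac{\bar xh'+h^2/2}{\ell^2}+O(\ell^{-3}),\qquad\frac A{c_1}=1+\frac h\ell+\frac{(\bar x+\beta)h'}{\ell^2}+O(\ell^{-3}).$$
Since $h^2/2-\beta h'=-2\beta^2\omega^2$,
$$\frac{1+v}{2A}=\frac1{c_1}\Big(1-\frac{2\beta^2\omega^2}{\ell^2}+O(\ell^{-3})\Big).$$
Now $\omega<\pi$ is arbitrary and $\beta/\ell=1/\log_2R$, which proves the upper bound.

**Part 2, lower bound.** Suppose $1+v\le2\rho A$ on the whole range. Define
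$$q_0(z)=2\cos^2(\pi z)\,\mathbf 1\{|z|\le1/2\},\qquad q(u)=q_0(u/\ell)/\ell,\qquad P_j=q*p_j.$$
Integrate the assumed inequality against $q$ and complete the square:
$$1\le\int(2\rho c_1\varphi P_1-\varphi^2P_0)=\rho^2c_1^2(1+\chi_\ell)-\int\Big(\varphi-\rho c_1\frac{P_1}{P_0}\Big)^2P_0,\tag{16}$$
where $\chi_\ell=\int(P_1-P_0)^2/P_0$. Since $P_0-P_1=q'*K$, a change of variables gives
$$\ell^2\chi_\ell=\int f_\ell(z)\,dz,\qquad f_\ell(z)=\frac{\big(\int q_0'(z-x/\ell)K(x)\,dx\big)^2}{\int q_0(z-x/\ell)\,p_0(x)\,dx}.$$
On $(-1/2,1/2)$ we have $q_0'^2/q_0=8\pi^2\sin^2(\pi z)$. Cauchy–Schwarz and $K\le2p_0$ therefore give
$$f_\ell(z)\le32\pi^2\int\mathbf 1\{|z-x/\ell|<1/2\}\,p_0(x)\,dx.$$
It follows that the integral of $f_\ell$ over $|z|>1/2$ is $O(1/\ell)$. For $|z|<1/2$, the functions $f_\ell$ are uniformly bounded and converge pointwise to $\beta^2q_0'^2/q_0$. Hence $\ell^2\chi_\ell\to4\pi^2\beta^2$. By (16),
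$$\rho c_1\ge(1+\chi_\ell)^{-1/2}=1-\frac{2\pi^2\beta^2+o(1)}{\ell^2}.$$
The error term does not depend on the rule.

**Part 3.** Here (16) holds with $\rho c_1=1$ for every $\ell$. Thus $\int(\varphi-P_1/P_0)^2P_0\le\chi_\ell$, and the triangle inequality gives
$$\int(\varphi-1)^2\,\ell P_0\le4\ell\chi_\ell\to0.$$
Since $\ell P_0\to2$ pointwise, Fatou's lemma yields $\varphi=1$ almost everywhere. ∎

### B.5 Proof of Theorem 4.5

Let $\lambda=\mu a(s)$, $u(t)=\int_t^1\eta$, $\bar u=u(0)$ and $V(s)=ds^2/(2\mu)$. Solving the linear SDE gives
$$\frac{\mathbb Ef(X_1)}{V(s)}=\frac\Delta{V(s)}\,e^{-2\lambda\bar u}+\frac{\lambda^2}{\mathcal E(s)}\int_0^1\eta(t)^2e^{-2\lambda u(t)}\,dt.\tag{17}$$
If this ratio is to stay bounded as $\Delta\to\infty$, then $\bar u\to\infty$.

**The benchmark and DP-SGD.** By Cauchy–Schwarz, the last term of (17) is at least $(1-e^{-\lambda\bar u})^2$. So even after re-tuning, the limiting ratio is at least $1$. For DP-SGD, the schedule $\eta(t)=1/(\mu(t+t_0))$ gives
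$$\mathbb Ef(X_1)=\frac{\Delta t_0^2+V(s)}{(1+t_0)^2}.$$
Letting $t_0\to0$ shows that $\rho_{\rm sc}=1$.

**Part 1.** By continuity of $a$, the parameter $\lambda$ takes every value in an interval $[\lambda_0,\lambda_1]$ with $\lambda_1/\lambda_0=\Lambda$. We may assume $\Lambda>1$ and $\rho_{\rm sc}<\infty$.

Take $\rho>\rho_{\rm sc}$. For each $\Delta$, some schedule makes (17) at most $\rho$ on all of $I$. With $\bar{\mathcal E}=\sup_I\mathcal E$, that schedule satisfies
$$\lambda^2\int_0^1\eta^2e^{-2\lambda u}\,dt\le\rho\,\bar{\mathcal E}\qquad\text{for all }\lambda\in[\lambda_0,\lambda_1].$$
Integrate against $d\lambda/\lambda$ and apply Cauchy–Schwarz in $t$:
$$\rho\,\bar{\mathcal E}\log\Lambda\ge\int_0^1\eta(t)^2k(u(t))\,dt\ge\Big(\int_0^{\bar u}\sqrt{k(u)}\,du\Big)^2,$$
where
$$k(u)=\int_{\lambda_0}^{\lambda_1}\lambda e^{-2\lambda u}\,d\lambda=\frac{\Psi(2\lambda_0u)-\Psi(2\lambda_1u)}{4u^2},\qquad\Psi(x)=(1+x)e^{-x}.$$
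The numerator lies in $[0,1]$, so it is at most its own square root. Frullani's integral then gives
$$\int_0^\infty\sqrt{k(u)}\,du\ge\int_0^\infty\frac{\Psi(2\lambda_0u)-\Psi(2\lambda_1u)}{2u}\,du=\frac12\log\Lambda.$$
Let $\Delta\to\infty$, so that $\bar u\to\infty$. We obtain $\rho\,\bar{\mathcal E}\ge\frac14\log\Lambda$.

**Part 2.** Let $s_1=Rs_0$. The ratio in (10) is at least $1/(2cs_0a(s_0))$ at $s_0$. Since $v\ge s^2a^2$, it is at least $cs_1a(s_1)/2$ at $s_1$. Multiplying these bounds removes $c$:
$$4\rho_{\rm sm}^2\ge R\,\frac{a(s_1)}{a(s_0)}\ge\frac R\Lambda.$$
Part 1 gives $\Lambda\le e^{4\rho_{\rm sc}}$, which proves the claim.

**Part 3.** For degree $p<1$ we have $\Lambda=R^{1-p}$, so part 1 gives the lower bound. For the upper bound, let $\Lambda$ be large and set
$$u_0=\frac1{\lambda_1\log\Lambda},\qquad u_1=\frac{\log\Lambda}{\lambda_0}.$$
Given any $\bar u>0$, define the schedule by $\dot u=-\eta$, $u(1)=0$ and
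$$\eta=c\,(u+u_0)(1+u/u_1),\qquad c=\int_0^{\bar u}\frac{du}{(u+u_0)(1+u/u_1)}.$$
This choice of $c$ makes $u(0)=\bar u$, and uniformly in $\bar u$,
$$c\le\frac{u_1}{u_1-u_0}\log\frac{u_1}{u_0}=(1+o(1))\log\Lambda.$$
For every $\lambda\in[\lambda_0,\lambda_1]$,
$$\lambda^2\int_0^1\eta^2e^{-2\lambda u}\,dt=\lambda^2\int_0^{\bar u}\eta\,e^{-2\lambda u}\,du\le\frac c4\Big(1+\frac{u_0}{u_1}+2\lambda u_0+\frac1{\lambda u_1}\Big).$$
The bracket is $1+O(1/\log\Lambda)$. For each $\Delta$, letting $\bar u\to\infty$ removes the first term of (17) uniformly on $I$. Hence $\rho_{\rm sc}\le(1+o(1))\log\Lambda/(4\mathcal E)$. ∎

## C Limitations

The results concern the diffusion limit in which the optimizer is fixed and $T\to\infty$, with utility measured without clipping bias. We give no finite-$T$ error bound and report no experiments. The floor describes the loss only once the decay term in (4) is small, which takes longer for rules with smaller exponents.

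Theorems 4.1–4.3 require a finite window, so they do not cover exponential moving averages. Part 1 of Theorem 4.4 and Theorem 4.5 do cover DP-Adam. Theorem 4.5 concerns the last iterate. It does not apply to iterate averaging, or to methods that estimate curvature over a constant fraction of the run.

All optimizers are charged the privacy cost of the Gaussian mechanism in (1), as in Compagnoni et al. (2026). An accountant that credits the sign with additional privacy (Jin and Dai, 2025) would change the efficiency comparison.
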